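# THE DETERMINISTIC COMPLEXITY OF CO-COERCIVE VARIATIONAL INEQUALITIES UNDER AN ERROR BOUND, AS A FUNCTION OF THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational inequalities in a real Hilbert space of dimension $d\ge2$ that are co-coercive with modulus $1/L$ and satisfy the projection-type error bound with constant $\eta$, where $\kappa=L\eta\ge3$. We determine, up to absolute constants, how many evaluations of the mapping a deterministic method needs in the worst case to reduce a known bound on the distance to the solution set by a factor $\varepsilon\le1/4$. The answer is $\nu\ln(\kappa/(\nu\varepsilon))$, where $\nu=\min\{d,\kappa\}$. It is the same for monotone $L$-Lipschitz mappings. We also show that, for Euclidean contractions of $\mathbb R^d$ with factor $q\ge1/2$, no deterministic method improves the worst-case error of the Picard iteration by more than a factor of 100 per $d-1$ evaluations.

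**Keywords.** Co-coercivity; Convergence rate; Error bound; Fixed point problem; Oracle complexity; Variational inequality.

## 1. Introduction

Error bounds are the standard tool for proving linear convergence of projection methods for variational inequalities (VIs) that are not strongly monotone. Following Tseng [2], Khanh, Vinh and Vuong [1] proved that the gradient projection method converges linearly when the mapping is co-coercive with modulus $\mu=1/L$ and the projection-type error bound holds with constant $\eta$. They then optimized their estimate over the stepsize. For $\mu<3/4$ and large $\kappa=L\eta$, it guarantees relative accuracy $\varepsilon$ after $O(\kappa^2\ln(1/\varepsilon))$ iterations. This raises the question of the best rate that any method can have under these two assumptions.

Two upper bounds are available. Anchored methods, combined with restarts, need $O(\kappa\ln(1/\varepsilon))$ evaluations in any dimension [3, 4, 5, 6]. Cutting plane methods need $O(d\ln(\kappa/\varepsilon))$ evaluations in $\mathbb R^d$; see [7, 8, 9].

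The known lower bounds of order $\kappa\ln(1/\varepsilon)$ use affine mappings whose dimension exceeds the number of evaluations [10, 4]. Recent nonlinear constructions such as [11] have the same restriction on the dimension. As noted in [12], an affine mapping of $\mathbb R^d$ is identified by $d+1$ evaluations. These examples therefore say nothing about the linear rate that can be sustained in a fixed dimension. The lower bounds known to us that persist as $\varepsilon\to0$ come from convex minimization. Nemirovsky and Yudin [13, Chapter 7] obtain the order $\min\{d,\sqrt\kappa\}\ln(1/\varepsilon)$ up to a logarithmic factor.

In this paper we find the correct order in all three parameters. For $d\ge2$, $\kappa\ge3$ and $\varepsilon\le1/4$, the worst-case number of evaluations of the best deterministic method is, up to absolute constants,

$$\kappa\ln\frac1\varepsilon\quad\text{if } d\ge\kappa,\qquad\qquad d\ln\frac{\kappa}{d\varepsilon}\quad\text{if } d\le\kappa .$$

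Thus a space of dimension $\lceil\kappa\rceil$ is already as hard as an infinite dimensional one, however small $\varepsilon$ is. Moreover, taking the better of the two known upper bounds is not optimal. For $\kappa=d\ln d$ and $\varepsilon=1/4$, both have order $d\ln d$, while the true order is $d\ln\ln d$.

The lower bound rests on a construction that turns an ordered list of affine functions into a co-coercive mapping (Proposition 4.1). A new function leaves the mapping unchanged wherever it does not exceed the maximum of the earlier ones. No margin is needed, in contrast with the smoothing of a maximum [14]. We combine this construction with the coordinate-by-coordinate resisting oracle of [13]. The upper bound stops a cutting plane method early and passes its certificate to an anchored method.

Section 2 fixes the problem classes and the model of computation. Section 3 gives the method and Section 4 the lower bound. Section 5 contains the main theorem and its consequences for VIs without an error bound and for fixed point problems.

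## 2. Preliminaries

Let $H$ be a real Hilbert space of dimension $d$, where $2\le d\le\infty$. Let $K\subset H$ be nonempty, closed and convex, with metric projection $P_K$ and normal cone $N_K$. Given $F:K\to H$, the problem VI$(K,F)$ asks for $u^*\in K$ with

$$\langle F(u^*),u-u^*\rangle\ge0\quad\forall u\in K.$$

We denote its solution set by $\mathrm{Sol}(K,F)$ and put $\mathrm{res}(u):=\|u-P_K(u-F(u))\|$.

**Definition 2.1.** The mapping $F$ is

(a) *monotone* if $\langle F(u)-F(v),u-v\rangle\ge0$ for all $u,v\in K$;

(b) *strongly monotone* with modulus $\gamma>0$ if this product is at least $\gamma\|u-v\|^2$;

(c) *co-coercive* with modulus $\mu>0$ if this product is at least $\mu\|F(u)-F(v)\|^2$.

Co-coercivity with modulus $\mu$ is equivalent to the nonexpansiveness of $I-2\mu F$. It implies that $F$ is monotone and $1/\mu$-Lipschitz.

**Definition 2.2.** (See [1].) VI$(K,F)$ satisfies the *error bound* with constant $\eta$ if it is solvable and

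$$\mathrm{dist}(u,\mathrm{Sol}(K,F))\le\eta\,\mathrm{res}(u)\quad\forall u\in K.\tag{2.1}$$

For given $L,\eta>0$, we consider three classes of problems $\mathcal S\subset\mathcal C\subset\mathcal M$:

- $\mathcal M$: $F$ is monotone and $L$-Lipschitz, and (2.1) holds.
- $\mathcal C$: $F$ is co-coercive with modulus $1/L$, and (2.1) holds. This is the class of [1].
- $\mathcal S$: $K=H$, and $F$ is co-coercive with modulus $1/L$ and strongly monotone with modulus $1/\eta$.

**Definition 2.3.** A *deterministic method* knows $K$, the parameters of the class, a point $u^0\in K$ and a number $R\ge\mathrm{dist}(u^0,\mathrm{Sol}(K,F))$. It evaluates $F$ at points of $K$, called *queries*, and returns a point of $K$. Each query and the output may depend arbitrarily on the values seen so far. The *complexity* of a task is the least $N$ such that some deterministic method performs it on every problem of the class with at most $N$ evaluations.

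Only evaluations of $F$ are counted. After a translation we assume $u^0=0$. We write $f\asymp g$ if $f/g$ lies between two positive absolute constants.

We will use Grünbaum's inequality in the following form.

**Proposition 2.1.** (See [16, Lemma 5.12].) *For a log-concave probability density on $\mathbb R^d$, every closed half-space containing the barycenter has probability at least $1/e$.*

## 3. A Two-Phase Projection Method

In this section $F$ is monotone and $L$-Lipschitz. Put

$$\mathcal G:=\{(u,g):u\in K,\ g\in F(u)/L+N_K(u)\}.$$

The set $\mathcal G$ is monotone, and it contains $(u^*,0)$ for every solution $u^*$. If $(u,g)\in\mathcal G$, then $u=P_K(u+Lg-F(u))$, so that

$$\mathrm{res}(u)\le L\|g\|.\tag{3.1}$$

For $z,p\in H$, define $\Pi(z,p):=(u,g)$ by

$$\tilde u=P_K(z),\qquad u=P_K\big(z+p-F(\tilde u)/L\big),\qquad g=z+p-u+\big(F(u)-F(\tilde u)\big)/L.$$

This variant of Tseng's step [17] costs two evaluations and two projections.

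**Proposition 3.1.** *The pair $(u,g)=\Pi(z,p)$ belongs to $\mathcal G$, and*

$$\langle g-p,z-u\rangle\ge\tfrac12\|g-p\|^2.\tag{3.2}$$

*If $p=0$, then $\|u-u^*\|\le2\|z-u^*\|$ for every solution $u^*$.*

*Proof.* The vector $z+p-F(\tilde u)/L-u$ lies in $N_K(u)$, so $(u,g)\in\mathcal G$. Next,

$$\|(g-p)-(z-u)\|=\|F(u)-F(\tilde u)\|/L\le\|u-\tilde u\|\le\|u-z\|.$$

Squaring gives (3.2). The last assertion follows from $u^*=P_K(u^*-F(u^*)/L)$ and the nonexpansiveness of $P_K$. □

The following scheme is essentially the anchored extragradient method of [5, 6], applied with a shift $h$.

**Algorithm 3.1**

**Data:** $w,h\in H$.

**Step 0:** Set $(u_1,g_1)=\Pi(w,h)$ and $k=1$.

**Step 1:** Set
$$(u_{k+1},g_{k+1})=\Pi\Big(\frac{w+k(u_k-g_k+h)}{k+1},\ \frac{h+kg_k}{k+1}\Big),$$
increase $k$ by one and repeat **Step 1**.

**Proposition 3.2.** *For every $k\ge1$,*

$$k\|g_k-h\|^2\le2\langle g_k-h,w-u_k\rangle.\tag{3.3}$$

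*In particular, if $h=0$ and the problem is solvable, then $\|g_k\|\le2\,\mathrm{dist}(w,\mathrm{Sol}(K,F))/k$.*

*Proof.* Put $V_k=k\langle g_k-h,w-u_k\rangle-\frac{k^2}2\|g_k-h\|^2$. By (3.2), $V_1\ge0$. Let $(z,p)$ be the argument of $\Pi$ in Step 1. Expanding both sides gives

$$V_{k+1}-V_k=k(k+1)\langle g_{k+1}-g_k,u_{k+1}-u_k\rangle+(k+1)^2\Big(\langle g_{k+1}-p,z-u_{k+1}\rangle-\tfrac12\|g_{k+1}-p\|^2\Big).$$

Both terms are nonnegative, which proves (3.3). For $h=0$, use $\langle g_k,w-u_k\rangle\le\langle g_k,w-u^*\rangle$ for every solution $u^*$. □

In finite dimension, a cutting plane phase supplies good data $w,h$ for Algorithm 3.1. We write $s_+=\max\{s,0\}$.

**Algorithm 3.2**

**Data:** $d<\infty$, $R>0$ and $\tau\in\,]0,R/d]$.

**Step 0:** Set $\delta=\tau\sqrt d$, $M=\lceil8d\ln(1+6R/(d\tau))\rceil$ and $J=\emptyset$. Let $\rho_0$ be the centered Gaussian density with covariance $\sigma^2I$, where $\sigma^2=\delta^2/9+4R^2/d$.

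**Step 1:** For $k=0,\dots,M-1$, let $z_k$ be the barycenter of $\rho_k$ and do the following.

- If $\|z_k\|>3R$, set $v_k=z_k/\|z_k\|$.
- Otherwise add $k$ to $J$ and set $(u_k,g_k)=\Pi(z_k,0)$. Return this pair if $g_k=0$, and set $v_k=g_k/\|g_k\|$ if not.
- In both cases set $\rho_{k+1}(y)=\rho_k(y)\exp\big(-(1+\langle v_k,y-z_k\rangle/\delta)_+\big)$.

**Step 2:** Find a probability vector $(\pi_k)_{k\in J}$ that minimizes $\max_{\|x\|\le2R}\sum_{k\in J}\pi_k\langle g_k,u_k-x\rangle$.

**Step 3:** Run Algorithm 3.1 with $w=\sum_{k\in J}\pi_ku_k$ and $h=\sum_{k\in J}\pi_kg_k$. Return its pair of index $32d$.

The next proof compares two Gaussian densities, as in the analysis of Bayesian online learning [15].

**Proposition 3.3.** *If Step 1 is completed, then no $x$ with $\|x\|\le2R$ satisfies $\langle v_k,z_k-x\rangle\ge\delta$ for all $k<M$.*

*Proof.* Each $\rho_k$ is log-concave. The ratio $\rho_{k+1}/\rho_k$ is at most 1 everywhere, and at most $1/e$ on the half-space $\langle v_k,y-z_k\rangle\ge0$. By Proposition 2.1,

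$$\int\rho_M\le(1-e^{-1}+e^{-2})^M\le e^{-0.26M}.$$

Suppose that such an $x$ exists. Let $Y$ be a Gaussian vector with mean $x$, covariance $(\delta^2/9)I$ and density $\chi$. For each $k$,

$$\mathbb E\,\big(1+\langle v_k,Y-z_k\rangle/\delta\big)_+\le\mathbb E\,\big(\langle v_k,Y-x\rangle/\delta\big)_+=\frac1{3\sqrt{2\pi}}<0.135 .$$

The choice of $\sigma$ gives

$$\mathbb E\ln\frac{\chi(Y)}{\rho_0(Y)}=\frac d2\ln\frac{9\sigma^2}{\delta^2}+\frac{\|x\|^2-4R^2}{2\sigma^2}\le\frac d2\ln\Big(1+\frac{36R^2}{d^2\tau^2}\Big)<\frac M8 .$$

By Jensen's inequality,

$$\ln\int\rho_M\ge\mathbb E\ln\frac{\rho_M(Y)}{\chi(Y)}>-0.125M-0.135M=-0.26M,$$

a contradiction. □

**Theorem 3.1.** *Let $F$ be monotone and $L$-Lipschitz, and let* VI$(K,F)$ *have a solution $u^*$ with $\|u^*\|\le R$. Then Algorithm 3.2 returns $(u,g)\in\mathcal G$ with $\|g\|\le\tau$, after at most*

$$16d\ln\Big(1+\frac{6R}{d\tau}\Big)+66d$$

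*evaluations of $F$ and as many projections.*

*Proof.* The count is at most $2M+64d$. We may assume that Step 1 is completed.

Let $\|x\|\le2R$. For $k\notin J$ we have $\langle v_k,z_k-x\rangle\ge R\ge\delta$. By Proposition 3.3, some $k\in J$ therefore satisfies $\langle g_k,z_k-x\rangle<\delta\|g_k\|$. For this $k$, (3.2) gives

$$\langle g_k,u_k-x\rangle<\delta\|g_k\|-\tfrac12\|g_k\|^2\le\tfrac12\delta^2 .$$

By the minimax theorem, the vector found in Step 2 satisfies

$$\sum_{k\in J}\pi_k\langle g_k,u_k-x\rangle\le\tfrac12\delta^2\quad\text{whenever }\|x\|\le2R.$$

Put $E=\sum_{k\in J}\pi_k\langle g_k,u_k-u^*\rangle\ge0$. Maximizing over $\|x-u^*\|\le R$, we obtain

$$E+R\|h\|\le\tfrac12\delta^2.\tag{3.4}$$

In particular, $\|h\|\le d\tau^2/(2R)\le\tau/2$. Proposition 3.1 also gives $\|w-u^*\|\le8R$.

Let $(u,g)$ be the output. Average the inequalities $\langle g-g_k,u-u_k\rangle\ge0$ with the weights $\pi_k$, as in the transportation formula of [18]. Together with (3.4), this yields

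$$\langle g-h,w-u\rangle\le\sum_{k\in J}\pi_k\langle g_k,u_k-w\rangle=E+\langle h,u^*-w\rangle\le E+8R\|h\|\le4\delta^2 .$$

By (3.3), $\|g-h\|^2\le8\delta^2/(32d)=\tau^2/4$. Hence $\|g\|\le\tau$. □

## 4. A Lower Bound in Fixed Dimension

We first attach a co-coercive mapping to an ordered list of affine functions.

**Proposition 4.1.** *To every finite nonempty list $\ell_1,\dots,\ell_p$ of continuous affine functions on $H$, with gradients $a_1,\dots,a_p$, one can assign a mapping $B[\ell_1,\dots,\ell_p]:H\to H$ with the following properties.*

(a) *It is co-coercive with modulus 1.*

(b) *If $k<p$ and $\max_{i>k}\ell_i(y)\le\max_{i\le k}\ell_i(y)$, then $B[\ell_1,\dots,\ell_p](y)=B[\ell_1,\dots,\ell_k](y)$.*

(c) *If $\ell_i(y)+\|a_i-a_p\|^2\le\ell_p(y)$ for all $i<p$, then $B[\ell_1,\dots,\ell_p](y)=a_p$.*

*Proof.* For a probability vector $\pi\in\mathbb R^p$, put

$$W_i(y,\pi)=\ell_i(y)+\sum_{j>i}\pi_j\|a_i-a_j\|^2 .$$

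Call $\pi$ an *equilibrium at $y$* if it is supported on indices $i$ that maximize $W_i(y,\pi)$. This condition is a VI with a continuous mapping on the simplex, so an equilibrium exists by Brouwer's theorem.

Let $\pi,\pi'$ be equilibria at $y,y'$, and put $\theta=\pi-\pi'$. Since $\sum_i\theta_i=0$,

$$\begin{aligned}0\le\sum_i\theta_i\big(W_i(y,\pi)-W_i(y',\pi')\big)&=\Big\langle\sum_i\theta_ia_i,y-y'\Big\rangle+\sum_{i<j}\theta_i\theta_j\|a_i-a_j\|^2\\&=\Big\langle\sum_i\theta_ia_i,y-y'\Big\rangle-\Big\|\sum_i\theta_ia_i\Big\|^2 .\end{aligned}$$

Taking $y=y'$ shows that $B(y):=\sum_i\pi_ia_i$ does not depend on the choice of equilibrium. The same inequality then gives (a).

For (b), extend an equilibrium of the first $k$ functions by zeros. For $i>k$ we have $W_i=\ell_i(y)\le\max_{j\le k}\ell_j(y)\le\max_{j\le k}W_j$. The extension is therefore an equilibrium of the full list.

For (c), the last vertex of the simplex is an equilibrium. □

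From now on, let

$$q\in[1/2,1[,\qquad\gamma=\frac{1-q}{2q}.$$

Let $\mathcal F_q$ be the set of mappings $F=B+\gamma I$ on $H$, where $B$ is co-coercive with modulus 1.

**Remark 4.1.** Every $F\in\mathcal F_q$ is strongly monotone with modulus $\gamma$. It is co-coercive with modulus $1/(1+\gamma)$, because $(1+\gamma)I-2F=(I-2B)-\gamma I$ is $(1+\gamma)$-Lipschitz. Moreover, $I-2qF=q(I-2B)$ is a contraction with factor $q$, and its fixed point is the unique zero of $F$.

**Theorem 4.1.** *Let $n,m$ be integers with $1\le n\le d-1$ and $m\ge0$. Put*

$$\beta=\min\Big\{n,\frac1{1-q}\Big\},\qquad D=R\min\Big\{\frac12,\ \frac{(q^n/50)^m}{\sqrt{\beta(1-q)}}\Big\}.$$

*For every deterministic method that makes at most $nm$ queries in $H$, there is $F\in\mathcal F_q$ whose zero has norm at most $R$ and lies at distance at least $D$ from the output.*

*Proof.* We may assume that the method makes exactly $N=nm$ queries $y^0,\dots,y^{N-1}$. Fix orthonormal vectors $e_0,\dots,e_n$. Write $y_i=\langle y,e_i\rangle$ and

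$$|y|_\infty=\max_{1\le i\le n}|y_i|,\qquad|y|_1=\sum_{i=1}^n|y_i| .$$

These seminorms ignore the coordinate $y_0$.

*Step 1. The scales.* The indices $k=tn+j$ with $0\le j<n$ form *round* $t$. Put

$$X_t=\frac R{2\sqrt\beta}\Big(\frac{q^n}{50}\Big)^t,\qquad b_t=\frac{q^nX_t}{48},\qquad r_k=q^jX_t-24b_t .$$

These definitions give

$$X_{t+1}+b_{t+1}\le b_t,\qquad24b_t\le r_k\le X_t-b_t,\qquad(1-q)D^2\le4X_m^2.\tag{4.1}$$

Within a round we have $r_{k+1}\le qr_k$. Hence, for $k\le l$ in the same round,

$$(1-q)\sum_{i=k}^{l-1}r_i+r_l\le r_k.\tag{4.2}$$

Let $S_k$ be the sum of $r_i^2$ over the indices $i\ge k$ in the round of $k$. Put $x=q^jX_t$ and $\omega=q^{n-j}$, so that $x\omega=48b_t$. Within the round, $r_{k+i}^2\le q^ir_k(q^ix-24b_t)$. Summing gives

$$(1-q^2)S_k\le r_k\big(x(1-\omega^2)-24(1+q)b_t(1-\omega)\big)\le r_k\big(x-24(1+q)b_t\big).$$

Since $x-24b_t=r_k$ and $q\ge1/2$, we obtain

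$$(1-q^2)S_k\le r_k^2-12b_tr_k.\tag{4.3}$$

*Step 2. The answers.* Start with $c_0=0$, the affine function $A_0=0$ and an empty list. At the beginning of each round, declare the coordinates $1,\dots,n$ unused.

Before query $k$ in round $t$, define a box $Q_k\subset\mathrm{span}\{e_1,\dots,e_n\}$ centered at $c_k$. Its half-width is $b_t$ in the used coordinates and $r_k+b_t$ in the unused ones. Put

$$\Gamma_k(y)=\max_{z\in Q_k}|y-z|_\infty .$$

This is a maximum of $2n$ affine functions with gradients $\pm e_i$.

On receiving $y^k$, choose an unused coordinate $i$ that maximizes $|(y^k-c_k)_i|$, and declare it used. Choose $v_k=\pm e_i$ so that $\langle v_k,y^k-c_k\rangle\ge0$. The function

$$\Phi_k(y)=A_k(y)+\frac{r_k\langle v_k,y-c_k\rangle+b_t\Gamma_k(y)}{2q}+\gamma D|y_0|$$

is a maximum of $4n$ affine functions. Append them to the list. Answer with $B(y^k)+\gamma y^k$, where $B$ is assigned to the current list by Proposition 4.1. Finally, set

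$$c_{k+1}=c_k-r_kv_k,\qquad A_{k+1}(y)=A_k(y)+\gamma r_k\langle v_k,y-c_k\rangle .$$

By induction, the gradient of $A_k$ is $-\gamma c_k$. The boxes are nested: within a round this follows from the definition, and between rounds from (4.1).

After the last query, consider the two points and the two affine functions

$$u^\pm=c_N\pm De_0,\qquad\ell^\pm(y)=A_N(y)\mp\gamma Dy_0 .$$

The gradient of $\ell^\pm$ is $-\gamma u^\pm$. Let $B^\pm$ be assigned to the list with $\ell^\pm$ appended, and put $F^\pm=B^\pm+\gamma I\in\mathcal F_q$.

*Step 3. Both $F^+$ and $F^-$ agree with all the answers.* Fix $k$ in round $t$ and put $\alpha_i=\langle v_i,y^k-c_i\rangle$. For $k<l<N$, with $l$ in round $t'$,

$$2q\big(\Phi_l(y^k)-A_k(y^k)-\gamma D|y^k_0|\big)=(1-q)\sum_{i=k}^{l-1}r_i\alpha_i+r_l\alpha_l+b_{t'}\Gamma_l(y^k).\tag{4.4}$$

If $i\ge k$ lies in round $t$, then the coordinate of $v_i$ was unused before query $k$, and $c_i$ and $c_k$ agree in it. Thus $|\alpha_i|\le\alpha_k$. By (4.2), these indices contribute at most $r_k\alpha_k$ to (4.4).

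If $i$ lies in a later round $s$, then $c_i\in Q_k$, so $\alpha_i\le\Gamma_k(y^k)$. By (4.2), round $s$ contributes at most $X_s\Gamma_k(y^k)$.

Also $\Gamma_l\le\Gamma_k$, and $\sum_{s=t+1}^{t'}X_s+b_{t'}\le b_t$ by (4.1). Hence (4.4) is at most $r_k\alpha_k+b_t\Gamma_k(y^k)$, which means that $\Phi_l(y^k)\le\Phi_k(y^k)$.

The same estimate, with $l=N$ and without the last two terms of (4.4), gives $\ell^\pm(y^k)\le\Phi_k(y^k)$. By Proposition 4.1(b), $F^\pm(y^k)$ is the answer given to query $k$.

*Step 4. $F^\pm(u^\pm)=0$.* Let $\ell$ be a function appended at query $k$ in round $t$, and let $a$ be its gradient. By Proposition 4.1(c), it suffices to show that

$$Z:=4q^2\big(\ell(u^\pm)-\ell^\pm(u^\pm)+\|a+\gamma u^\pm\|^2\big)\le0.$$

Write $r=r_k$, $b=b_t$, $v=v_k$ and $\xi=c_N-c_k=-\sum_{i=k}^{N-1}r_iv_i$. Then

$$A_k(c_N)-A_N(c_N)=\gamma\sum_{k\le i\le l<N}r_ir_l\langle v_i,v_l\rangle=\frac\gamma2\Big(\|\xi\|^2+\sum_{i=k}^{N-1}r_i^2\Big).$$

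The $e_0$-component of $a+\gamma u^\pm$ has size at most $2\gamma D$. The remaining part of this vector is $((1-q)\xi+rv+bv')/(2q)$ for some $v'\in\{\pm e_1,\dots,\pm e_n\}$. Using $\ell\le\Phi_k$ and $4q^2(2\gamma+4\gamma^2)=4(1-q)$, we obtain

$$\begin{aligned}Z\le{}&(1-q)\|\xi\|^2+q(1-q)\sum_{i=k}^{N-1}r_i^2+\big(r^2+2r\langle v,\xi\rangle\big)+2qb\,\Gamma_k(c_N)\\&+\big(2b\,|(1-q)\xi+rv|_\infty+b^2\big)+4(1-q)D^2 .\end{aligned}$$

Split $\xi=\xi'+\zeta$, where $\xi'$ collects the terms of round $t$ and $\zeta$ those of later rounds. The vectors $v_i$ of one round are orthonormal, so

$$\|\xi'\|^2=S_k,\qquad|\xi'|_\infty=r,\qquad\langle v,\xi'\rangle=-r,\qquad|(1-q)\xi'+rv|_\infty\le r .$$

By (4.1) and (4.2), each $r_i$ of a later round is at most $b$, and the sum of all of them is at most $b/(1-q)$. Hence $(1-q)|\zeta|_1\le b$. Since $c_N\in Q_{(t+1)n}$, we also have $|\zeta|_\infty\le b$. The first five terms in the bound for $Z$ therefore satisfy

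$$\begin{aligned}(1-q)\|\xi\|^2&\le(1-q)S_k+2rb+b^2,\\ q(1-q)\sum_{i=k}^{N-1}r_i^2&\le q(1-q)S_k+b^2,\\ r^2+2r\langle v,\xi\rangle&\le-r^2+2rb,\\ 2qb\,\Gamma_k(c_N)&\le4b(r+b),\\ 2b\,|(1-q)\xi+rv|_\infty+b^2&\le2b(r+b)+b^2 .\end{aligned}$$

Adding these and using (4.3), we get

$$Z\le-2rb+9b^2+4(1-q)D^2 .$$

By (4.1), $r\ge24b$ and $4(1-q)D^2\le16X_m^2\le16b^2$. Hence

$$Z\le-23b^2\le-23X_m^2<0.\tag{4.5}$$

*Step 5. Conclusion.* Both $|c_N|_\infty$ and $(1-q)|c_N|_1$ are at most $r_0+b_0\le X_0$. Thus $\|c_N\|^2\le\beta X_0^2=R^2/4$, and $\|u^\pm\|\le R$.

By Step 3, the method returns the same point for $F^+$ and $F^-$. By Step 4, their zeros are $2D$ apart. One of them is therefore at distance at least $D$ from the output. □

**Remark 4.2.** Theorem 4.1 remains true if each query also returns information determined by the germ of $F$ at that point, such as a generalized Jacobian. Subtract $i\epsilon_0$ from the $i$th listed function, for a fixed $\epsilon_0>0$. The comparisons of Step 3 become strict, so $F^\pm$ agrees near each query with the mapping used to answer it. By (4.5), Step 4 remains valid for small $\epsilon_0$.

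## 5. The Optimal Convergence Rate

**Theorem 5.1.** *Let $2\le d\le\infty$, $\kappa=L\eta\ge3$ and $\varepsilon\in\,]0,1/4]$. Put $\nu=\min\{d,\kappa\}$. For each of the classes $\mathcal S$, $\mathcal C$ and $\mathcal M$, the deterministic complexity $N$ of finding $u\in K$ with $\mathrm{dist}(u,\mathrm{Sol}(K,F))\le\varepsilon R$ satisfies*

$$N\asymp\nu\ln\frac{\kappa}{\nu\varepsilon}.\tag{5.1}$$

*Proof.* It suffices to prove the upper bound for $\mathcal M$ and the lower bound for $\mathcal S$.

*Upper bound.* By (2.1) and (3.1), every $(u,g)\in\mathcal G$ satisfies $\mathrm{dist}(u,\mathrm{Sol}(K,F))\le\kappa\|g\|$.

If $d\le\kappa$, apply Theorem 3.1 with $\tau=\varepsilon R/\kappa$. Since $\kappa/(d\varepsilon)\ge4$, the count is $O(d\ln(\kappa/(d\varepsilon)))$.

If $d>\kappa$, then $\lceil4\kappa\rceil$ steps of Algorithm 3.1 with $h=0$ halve the distance to the solution set, by Proposition 3.2. Run it $\lceil\log_2(1/\varepsilon)\rceil$ times, taking each output as the next $w$.

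*Lower bound.* Put $q=(\kappa-1)/(\kappa+1)\ge1/2$, so that $(1+\gamma)/\gamma=\kappa$. By Remark 4.1, multiplication by $L/(1+\gamma)$ maps $\mathcal F_q$ into $\mathcal S$. Choose

$$n=\max\big\{1,\min\{d-1,\lfloor\kappa/5000\rfloor\}\big\}.$$

Then $\nu/10^4\le n\le\nu$ and $n(1-q)\le1/2$. Hence $q^n\ge1/2$ and $\beta=n$. Let $m\ge0$ be the largest integer with

$$100^{-m}\ge2\varepsilon\sqrt{n(1-q)} .$$

In Theorem 4.1 we then have $D\ge2\varepsilon R$, so $N\ge nm+1$.

If $n\ge2$, then $n(1-q)\le1/2500$, and so $m\ge1$. In all cases, therefore, $N\ge n(m+1)/2$. The maximality of $m$ gives

$$10^{4(m+1)}>\frac{\kappa+1}{8n\varepsilon^2}\ge\frac{\kappa}{2\nu\varepsilon}.$$

Thus $m+1\ge\frac15\log_{10}(\kappa/(\nu\varepsilon))$, and the lower bound follows. □

The theorem also determines the complexity of VIs for which no error bound is assumed.

**Corollary 5.1.** *Let $2\le d<\infty$. For monotone $L$-Lipschitz mappings, and also for co-coercive mappings with modulus $1/L$, each of the following tasks has deterministic complexity $\asymp d\ln(1+\Lambda/d)$.*

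(a) *Find $u\in K$ with $\mathrm{res}(u)\le\tau$, given that a solution of norm at most $R$ exists. Here $\Lambda=LR/\tau\ge12$.*

(b) *For $K=\{u:\|u\|\le R\}$, find $u\in K$ with $\max_{v\in K}\langle F(v),u-v\rangle\le\tau$. Here $\Lambda=LR^2/\tau\ge192$.*

*Proof.* A pair $(u,g)\in\mathcal G$ with $\|g\|\le R/(2\Lambda)$ performs (a) by (3.1). It performs (b) because $\langle F(v),u-v\rangle\le L\langle g,u-v\rangle$ for $v\in K$. Such a pair is found within the stated count by Theorem 3.1 if $d\le2\Lambda$, and by Proposition 3.2 otherwise.

For the lower bounds, use the mappings in the proof of Theorem 5.1 with $\varepsilon=1/4$. Their zeros $u^*$ have norm at most $R$.

In (a), take $\eta=R/(4\tau)$. Then $\mathrm{res}(u)\le\tau$ implies $\|u-u^*\|\le R/4$.

In (b), take $\eta=R^2/(64\tau)$. For $v=(u+u^*)/2$, strong monotonicity gives $\langle F(v),u-v\rangle\ge\|u-u^*\|^2/(4\eta)$. Performing the task again implies $\|u-u^*\|\le R/4$.

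In both cases $\kappa\ge3$ and $\kappa\asymp\Lambda$, and $\nu\ln(4\kappa/\nu)\asymp d\ln(1+\Lambda/d)$. □

We now turn to fixed point problems. As in [1], a mapping $T:H\to H$ is *linearly regular* with constant $\eta$ if it has a fixed point and $\mathrm{dist}(u,\mathrm{Fix}\,T)\le\eta\|u-T(u)\|$ for all $u$.

**Corollary 5.2.** *Let $2\le d<\infty$. Consider deterministic methods for mappings $T$ of the Euclidean space $\mathbb R^d$ that have a fixed point of norm at most $R$.*

(a) *For nonexpansive mappings that are linearly regular with constant $\eta\ge3/2$, the complexity of reaching distance $\varepsilon R\le R/4$ from $\mathrm{Fix}\,T$ is given by (5.1) with $\kappa=2\eta$.*

(b) *For contractions with factor $q\in[1/2,1[$, it is given by (5.1) with $\kappa=(1+q)/(1-q)$.*

(c) *For these contractions, the least worst-case distance $E_k$ to the fixed point after $k\ge1$ evaluations satisfies*

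$$100^{-\lceil k/(d-1)\rceil}\,q^kR\le E_k\le q^kR.$$

*Proof.* In (a), the mappings $F=I-T$ are exactly the problems of $\mathcal C$ with $K=H$ and $L=2$. These include $\mathcal S$, so Theorem 5.1 applies.

In (b), $I-T$ belongs to $\mathcal M$ with $L=1+q$ and $\eta=1/(1-q)$, which gives the upper bound. The lower bound of Theorem 5.1 was proved on $\mathcal F_q$, and Remark 4.1 turns those mappings into contractions with factor $q$.

The upper bound in (c) is the estimate for the Picard iteration. For the lower bound, apply Theorem 4.1 with $m=\lceil k/(d-1)\rceil$ and $n=\lceil k/m\rceil\le d-1$. Then $k\le nm\le k+m$, so

$$D\ge R(q^n/50)^m\ge Rq^k(q/50)^m\ge100^{-m}q^kR.\qquad\square$$

The hard mapping in Theorem 4.1 depends on the number of queries. The last result gives one mapping on which a given method stays slow at every step. It therefore limits the linear convergence rate of a sequence, in the sense used in [1].

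**Corollary 5.3.** *Let $d<\infty$ and $q\in[1/2,1[$. For every deterministic method that generates an infinite sequence of queries $\{y^k\}$ in $\mathbb R^d$, there is $F\in\mathcal F_q$ whose zero $u^*$ satisfies $\|u^*\|\le R$ and*

$$\|y^k-u^*\|\ge\frac R{6\sqrt d}\,\big(50^{-1/d}q\big)^k\quad\forall k\ge0.$$

*Proof.* Run the construction of Theorem 4.1 with $D=0$. The vector $e_0$ is then not needed, so we may take $n=d$. The answ
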